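# How long must a decisive argument be? Reinstatement under bounded attention in tree-shaped debates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Cailloux and Meinard, a proposition belongs to an individual's deliberated judgment when some argument for it is never trumped. Such arguments are obtained by assuming that answers to objections can be folded into the argument itself. We ask how long the result must be. We consider a debate on one proposition, shaped as a finite tree. We allow any language of further arguments that is common to all individuals, is sound for the debate, and makes every individual's situation clear-cut. We assume that seeing one argument trump another rests on at most $w$ of the individual's judgments about the tree. For every tree, we give a recursion that determines, up to a factor of two in $w$, how many arguments are needed to convince everyone who should be convinced. For complete trees of fixed branching with $n$ nodes, the worst-case length is of order $\sqrt n/w$ bits, for $w$ between 2 and a constant multiple of $\sqrt n$. In these trees, if counter-arguments are accepted independently with a fixed probability above a known threshold and below 1, we find a transition at $w$ of order $\log n$. Below it, a positive proportion of individuals need arguments of length $n^{\Omega(1)}$. Above it, one argument serves all but a vanishing proportion. Our upper bounds are attained by languages closed under reinstatement.

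## 1 Introduction

Cailloux and Meinard (2020) ground decision support on *decisive* arguments, those that the decision-maker would not regard as trumped from any perspective. Ordinary arguments are seldom decisive: they meet objections, which meet rebuttals, and so on. The framework bridges this gap with a condition called closure under reinstatement. It says that an argument whose objection has been answered can be rewritten so as to anticipate that objection. Repeated rewriting turns a whole exchange into one argument.

The same framework lets the individual have only some considerations in mind at a time. These two features are in tension. If she could survey the entire debate at once, the sentence "all things considered, the original argument survives" would be enough. If she cannot, the argument must say enough about *how* it survives for any flaw to be visible from a narrow perspective.

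In this article, we determine how much it must say when the debate is a tree. We fix no syntax for composite arguments, so our lower bounds apply to any way of composing them that meets the three conditions of Section 2.3.

We obtain two answers. The first concerns all individuals, whichever counter-arguments they accept. The number of arguments needed is given by an explicit recursion on the tree, up to a factor of two in the attention of the individual. The second concerns most individuals in a random population and a complete tree. There, logarithmic attention can replace polynomially long arguments by a single short one, and attention of smaller order cannot.

Section 2 introduces debates, languages and attention. Section 3 states the results. Section 4 discusses the assumptions and earlier work. The proofs are in Appendix A.

## 2 Core concepts and notation

We first recall the part of the framework that we need. We then describe a debate on which individuals may differ, and the languages in which it can be summarized.

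### 2.1 Decision situations

The topic consists of one proposition $t$. A *decision situation* is a set $S^*$ of arguments, a subset of *supporters* of $t$, and two relations $\rhd_\forall\subseteq\rhd_\exists$ on $S^*$. We write $s'\rhd_\exists s$, and say that $s'$ *trumps* $s$, if the individual regards $s'$ as making $s$ ineffective in some perspective. We write $s'\rhd_\forall s$ if she does so in every perspective. The situation is *stable* if the two relations coincide.

An argument is *decisive* if nothing trumps it. The proposition is *justifiable* if it has a decisive supporter. It is *untenable* if, for every supporter $s$, some decisive $s'$ satisfies $s'\rhd_\forall s$. The situation is *clear-cut* if $t$ is justifiable or untenable.

Cailloux and Meinard consider four conditions.

- *Answerability.* If $s'$ is decisive and $s'\rhd_\exists s$, then $s'\rhd_\forall s$.
- *Closure under reinstatement.* If $s_3\rhd_\forall s_2\rhd_\exists s_1$, the three are distinct and $s_3$ is decisive, then $s_1$ has a replacement $s$. That is, $s$ trumps and supports everything that $s_1$ does, and every argument trumping $s$ trumps $s_1$ and differs from $s_2$.
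- *Bounded width.* Each argument is trumped by finitely many arguments.
- *Bounded length.* The relation $\rhd_\exists$ has no infinite chain, hence no cycle.

A finite situation satisfying them is clear-cut (their Theorem 1). So is any situation with what they call a CAC set of arguments (their Theorem 2).

### 2.2 Debates and outlooks

**Definition 1 (Debate).** A *debate* is a finite rooted tree $D$ with at least two nodes, called *elementary arguments*. The root $o$ is an argument for $t$. Every other node is a potential counter-argument to its parent.

Individuals agree on what has been said, but may disagree on which counter-arguments are effective.

**Definition 2 (Outlook).** An *outlook* is a vector $x\in\{0,1\}^{D\setminus\{o\}}$. A node $c$ is *accepted* if $x_c=1$. Recursively, a node *stands* if none of its accepted children stands, and *falls* otherwise. We write $F_D(x)$ for the Boolean function "$o$ stands".

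Standing is membership in the grounded extension of Dung (1995), for the attacks that the individual accepts.

**Example 1 (Budget reform).** In the budget example of Cailloux and Meinard, the root has two objections $c_1,c_2$, with one rebuttal each, $d_1,d_2$. Thus
$$F_D=(\neg x_{c_1}\vee x_{d_1})\wedge(\neg x_{c_2}\vee x_{d_2}).$$
For an individual who accepts all four, the root stands but is not decisive. The authors therefore add three supporters, which anticipate the first objection, the second, and both.

### 2.3 Languages

**Definition 3 (Language).** A *language* for $D$ consists of:

- a set $S^*\supseteq D$ of arguments, written as distinct binary strings;
- a set of supporters containing $o$;
- for each outlook, a decision situation on $S^*$ with these supporters, in which one elementary argument trumps another exactly when it is an accepted child of it.

The added arguments should recombine the debate without changing its outcome, and they should settle the matter.

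**Condition 1 (Soundness).** In every outlook, a decisive argument supports $t$ only if $o$ stands, and it trumps an elementary argument only if that argument falls.

**Condition 2 (Clear-cutness).** The situation of every outlook is clear-cut.

The last condition expresses the narrowness of perspectives. A set $I$ of coordinates *forces* a property at $x$ if every outlook agreeing with $x$ on $I$ has that property.

**Condition 3 (Attention $w$).** Whenever $s'$ trumps $s$ in outlook $x$, some set of at most $w$ coordinates forces this at $x$.

This holds if, in each perspective, the individual's verdict on a pair of arguments draws on at most $w$ of her elementary judgments. Different perspectives may draw on different judgments.

**Definition 4 ($w$-language).** For an integer $w\ge1$, a *$w$-language* is a language satisfying Conditions 1–3. It is *reinstating* if it is finite and, in every outlook, the situation is stable and satisfies the four conditions of Section 2.1.

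**Definition 5 (Repertoire and length).** A *repertoire* is a set of supporters that contains a decisive argument in every outlook where $o$ stands. Let $N_w(D)$ be the least size of a repertoire in any $w$-language. In a given language, let $\ell(x)$ be the length of the shortest decisive supporter in outlook $x$, or $\infty$ if there is none.

There are $2^{L+1}-1$ strings of length at most $L$. Hence $\lfloor\log_2N_w(D)\rfloor$ is the best possible bound on $\ell(x)$ over the outlooks where $o$ stands.

## 3 The length of decisive arguments

We start by identifying what a language can express. We then turn to the cost of convincing every individual, and finally most individuals.

### 3.1 What languages can express

A *CNF* is a conjunction of clauses, each a disjunction of literals. Its *width* is the largest number of literals in a clause. A *$w$-CNF* has width at most $w$.

**Theorem 1.** *Let $D$ be a debate and $w\ge1$.*

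*(i) In every $w$-language, the outlooks in which a given supporter is decisive are the models of a $w$-CNF. The disjunction of these formulas is $F_D$.*

*(ii) Let $\Phi$ be a set of $w$-CNFs, each implying $F_D$. Some reinstating $w$-language has, for each $\phi\in\Phi$, a supporter that is decisive exactly in the models of $\phi$.*

Thus $N_w(D)$ is the least number of $w$-CNFs whose disjunction is $F_D$. It is unchanged if we allow only reinstating languages. Weakening the four conditions to any others that ensure clear-cutness therefore cannot shorten decisive arguments.

### 3.2 Convincing every individual

For positive numbers $b_1,\dots,b_k$, let $\bigotimes_i b_i$ be the largest product of a nonempty subfamily. It is the product of those exceeding 1 if there are any, and the maximum otherwise.

**Definition 6 (Load).** The *load* of a leaf is $a_w(v)=1/w$. The load of any other node is
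$$a_w(v)=\bigotimes_{c\text{ child of }v}\Big(\frac1w+\sum_{d\text{ child of }c}a_w(d)\Big).$$
The load of the debate is $a_w(D)=a_w(o)$.

Alternative answers to one objection are added. Separate objections are multiplied, except that an objection is free when all its possible answers can be surveyed at once.

**Theorem 2.** *For every debate $D$ and every $w\ge1$,*
$$N_{2w}(D)\ \le\ \max\{1,a_w(D)\}\ \le\ N_w(D).$$
*Moreover, $N_w(D)=1$ if and only if $a_w(D)\le1$.*

The bounds concern the number of arguments itself, with no loss in the exponent. The factor of two is essentially optimal. For $w\ge2$, a root with one objection having $2w-2$ rebuttals has $a_w<2$ and $a_{2w-2}>1$, so $N_{2w-2}\ge 2>\max\{1,a_w\}$.

**Example 2 (Budget reform, continued).** Here $a_w=\max\{2/w,4/w^2\}$. With attention 2, one argument serves everyone: "each objection is either ineffective or answered". With attention 1, four are necessary. They can be obtained by stating, for each objection, either that it is ineffective or that its rebuttal works. This matches the four supporters listed by Cailloux and Meinard.

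Let $D_{j,h}$ be the complete tree in which every inner node has $j\ge2$ children and all leaves have depth $2h$, with $h\ge1$. Its number $n$ of nodes lies between $j^{2h}$ and $2j^{2h}$.

**Corollary 1.** *For $2\le w\le j^{h-2}$,*
$$\frac{\log_2j}{j}\cdot\frac{j^h}{w}\ \le\ \log_2N_w(D_{j,h})\ \le\ 12j\log_2(j+1)\cdot\frac{j^h}{w}.$$
*For any $w$, a single argument is a repertoire in some $w$-language if and only if $w\ge1+j+\dots+j^h$.*

For fixed $j$ and in this range, the product of length and attention is thus of order $\sqrt n$.

### 3.3 Convincing most individuals

The outlooks that make Corollary 1 tight could be rare. Suppose then that each counter-argument of $D_{j,h}$ is accepted independently with probability $p\in(0,1)$. Languages must still satisfy Conditions 1–3 in *every* outlook.

Let $f(u)=(1-pu)^j$. Let $u_-$ and $u_+$ be the least and greatest fixed points of $f\circ f$ in $[0,1]$, and put $\rho=u_+-u_-$. As $h\to\infty$, the probability that the root stands tends to $u_+$. The number $\rho$ is the draw probability of a game studied by Holroyd and Martin (2021), who note that it is positive exactly when
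$$p>p_c:=\frac{(j+1)^{j-1}}{j^j}.$$
For instance, $p_c=3/4$ when $j=2$.

**Theorem 3.** *Fix $j\ge2$ and $p\in(0,1)$.*

*(i) For every $\varepsilon>0$ there is $L$ such that, for every $h$, some reinstating $1$-language for $D_{j,h}$ has*
$$\Pr[o\text{ stands and }\ell(x)>L]\le\rho+\varepsilon.$$

*(ii) If $p>p_c$, there is $\gamma>0$ such that every $w$-language for $D_{j,h}$ with $w\le\gamma h$ has*
$$\Pr[o\text{ stands and }\ell(x)>2^{\gamma h}]\ge\rho-o(1).$$
*The error term tends to zero as $h\to\infty$, uniformly over these languages.*

*(iii) If $p>p_c$, there is an integer $C$ such that, for every $h$, some reinstating $Ch$-language for $D_{j,h}$ has a supporter $s$ with*
$$\Pr[o\text{ stands and }s\text{ is not decisive}]\le2^{-h}.$$

When $p\le p_c$, bounded length serves nearly everyone. When $p>p_c$ and attention is below a small multiple of $\log n$, a proportion $\rho$ of the population needs length $n^{\Omega(1)}$. Parts (i) and (ii) show that this proportion is exact. Once attention reaches a large multiple of $\log n$, one argument serves nearly everyone, although serving everyone with one argument takes attention of order $\sqrt n$.

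The argument in (iii) does not say which rebuttal answers which objection. Roughly, it says: "the root has no small refutation, and nowhere in the debate is there a refutation of intermediate size". It is sound because a large refutation contains an intermediate one. It is usually decisive because intermediate refutations, suitably counted, are too rare to occur anywhere in the tree.

## 4 Significance of the bounds for deliberated judgment

### 4.1 What the conditions mean

Attention is our addition to the framework. It limits only the number of elementary judgments used at once. The individual may read arguments of any length and perform any computation, which makes the lower bounds stronger. In the languages of Theorem 1(ii), each trump depends on a fixed set of at most $w$ coordinates, so the upper bounds hold under this stricter reading too. They count bits in a code adapted to the debate, and do not bound the length of an English text.

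It matters that the language is common and sound for everybody. An argument designed for one known outlook has nothing to specify. Likewise, if soundness could fail for a small fraction of the random population, a bounded number of top levels would predict whether the root stands. Theorem 3(ii) measures the cost of never convincing someone against her own judgments.

Two restrictions remain. We treat trees, so a rebuttal cannot answer several objections through one shared judgment. Also, Theorem 3 locates the transition only up to the constants $\gamma$ and $C$.

### 4.2 The results in perspective

In formal argumentation, the size of a justification has been studied for fixed formats. These include disputes (Dunne and Bench-Capon, 2003), strongly admissible sets (Caminada and Dunne, 2020), and supporting sets of provisions (Guo, Wu and Yiu, 2026). The last work gives supporting sets of size of order $j^h$ in $D_{j,h}$. Our lower bounds range over all formats, and Theorem 3(iii) uses one that lists no supporting set.

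Listeners of limited capacity appear in Glazer and Rubinstein (2001), and in the debate protocols of Irving, Christiano and Amodei (2018). Brown-Cohen et al. (2026) bound the number of bits that a judge must inspect. In their cross-examination protocol, one side writes out a computation and the other points to an error. The checks in our proof of Theorem 1 use this idea. Our question concerns the least length of the opening message, and our construction must also repair every argument that closure under reinstatement requires to be repaired.

Theorem 1 connects the question to depth-three circuits with bounded bottom fan-in. Håstad, Jukna and Pudlák (1995) and Paturi, Pudlák and Zane (1999) proved lower bounds there for particular functions, including conjunctions of disjoint clauses and parity. These already suggest the order of magnitude in Corollary 1. Theorem 4 in the appendix gives matching bounds for *every* read-once formula, up to a factor of two in width. We know of no earlier characterization of this kind. Its lower bound is a weighted form of the branching argument of Monien and Speckenmeyer (1985); see Gurumukhani et al. (2024) for its use in circuit bounds.

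In Theorem 3, the threshold $p_c$ and the fixed-point recursions are those of Holroyd and Martin (2021), and Lemma 4 adapts their idea of forcing paths. Lemma 3 is a standard argument with disjoint clauses (Furst, Saxe and Sipser, 1984; Trevisan, 2004). A transition at logarithmic width is known for approximate majority (Ajtai, 1983; Viola, 2009). Parts (ii) and (iii) establish one for random game trees, throughout the range $p_c<p<1$.

## A Proofs, and a general result on read-once formulas

We first prove Theorem 1, which lets us work with CNFs alone. We then derive Theorem 2 from a statement about read-once formulas, and finally treat random outlooks.

We repeatedly use the following observation. If membership in a set $B$ of outlooks is forced by at most $w$ coordinates at each $x\in B$, then the complement of $B$ is defined by a $w$-CNF. Indeed, take one clause excluding each forcing assignment.

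### A.1 Languages and CNFs

**Proof of Theorem 1(i).** By Condition 3 and the observation, the outlooks in which $s$ is not trumped are the models of a $w$-CNF. If a supporter is decisive, then $o$ stands by soundness. Conversely, suppose that $o$ stands. No decisive argument trumps the supporter $o$, again by soundness, so $t$ is not untenable. By Condition 2, it has a decisive supporter. ∎

**Proof of Theorem 1(ii).** For each node $v$, choose a finite set $\Phi_v$ of $w$-CNFs whose disjunction is "$v$ stands", with $\Phi\subseteq\Phi_o$. This is possible because each single outlook is described by a $1$-CNF. Add to $D$ three kinds of arguments:

- a *check* $\langle C\rangle$ for each clause $C$ of at most $w$ literals;
- a *summary* $[v,\phi]$ for each node $v$ and each $\phi\in\Phi_v$;
- a *concession* $v/d$ for each node $v$ and each check or summary $d$, to be read "$v$, were it not for $d$".

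The *versions* of $v$ are $v$, its summaries and its concessions. The supporters are the versions of $o$. In outlook $x$, let $\rhd_\forall=\rhd_\exists$ consist of exactly the following pairs.

1. Every version of an accepted node trumps the parent of that node.
2. The check $\langle C\rangle$ trumps $[v,\phi]$ if $C$ is a clause of $\phi$ and $x$ violates $C$.
3. The concession $v/d$ is trumped by $d$ and by every check that trumps $d$.

Each pair depends on at most $w$ fixed coordinates, so Condition 3 holds. Checks are always decisive, and concessions never are. The summary $[v,\phi]$ is decisive exactly when $x$ satisfies $\phi$. Hence $v$ stands if and only if it has a decisive summary. If $v$ itself is decisive, it has no accepted child and stands.

*Soundness.* We have just seen that a node with a decisive version stands. Supporters are versions of $o$, and an elementary argument is trumped only by versions of its accepted children. Both parts of Condition 1 follow.

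*Clear-cutness.* If $o$ stands, it has a decisive summary. Suppose that it falls. Then $o$ is trumped by a decisive summary of an accepted child. Each summary of $o$ is trumped by a check. Each concession $o/d$ is trumped by $d$ if $d$ is decisive, and by a check otherwise. So $t$ is untenable.

*Answerability, width and length.* The situation is finite and stable. List the checks, then the summaries, then the concessions, then the elementary arguments by decreasing depth. Every trump goes forward in this list, so there is no cycle.

*Reinstatement.* Let $s_3$ be decisive and trump $s_2$, and let $s_2$ trump $s_1$. Since $s_2$ is not decisive, it is not a check. So $s_1$ is a concession or an elementary argument. It is a version of some node $v$, and it trumps other arguments only through rule 1. Every version of $v$ therefore trumps and supports everything that $s_1$ does. It remains to choose a version with suitable trumpers.

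- If $s_1=v/d$, then $s_2=d$, and $s_3$ is a check that also trumps $s_1$. Choose $v/s_3$, whose only trumper is $s_3$.
- If $s_1=v$ and $v$ stands, choose a decisive summary of $v$.
- If $s_1=v$ and $v$ falls, some decisive summary $d$ of an accepted child trumps $v$. Choose $v/d$. Its only trumper is $d$, which is decisive and hence differs from $s_2$.

The summaries $[o,\phi]$, for $\phi\in\Phi$, are the required supporters. ∎

### A.2 Read-once formulas

A formula built from literals by $\wedge$ and $\vee$ is *read-once* if no variable occurs twice. Define its load by $a_w(\text{literal})=1/w$ and
$$a_w(F\vee G)=a_w(F)+a_w(G),$$
$$a_w(F\wedge G)=\max\{a_w(F),\ a_w(G),\ a_w(F)a_w(G)\}.$$
Let $\Sigma_w(F)$ be the least number of $w$-CNFs whose disjunction is $F$.

**Theorem 4 (Covers of read-once formulas).** *For every read-once formula $F$ and every $w\ge1$,*
$$\Sigma_{2w}(F)\le\max\{1,a_w(F)\}\le\Sigma_w(F).$$
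*If $a_w(F)\le1$, then $\Sigma_w(F)=1$.*

Identify an assignment with its set of true variables. A *minterm* of a monotone function is an inclusion-minimal model.

**Lemma 1 (Weight of the minterms in one CNF).** *If a $w$-CNF $\phi$ implies a monotone function $G$, then $\sum_M w^{-|M|}\le1$, where $M$ ranges over the minterms of $G$ that satisfy $\phi$.*

*Proof.* Start with $A=\emptyset$. While $A$ violates $\phi$, take the first violated clause and add to $A$ a uniformly random variable among those occurring positively in it. Abort if there is none.

Fix a minterm $M$ satisfying $\phi$. Any $A\subsetneq M$ violates $G$, hence $\phi$. The negated variables of a clause violated by $A$ all lie in $A$, hence in $M$. So $M$ satisfies that clause through a positive variable in $M\setminus A$. The next variable therefore lies in $M\setminus A$ with probability at least $1/w$.

The process thus ends at $M$ with probability at least $w^{-|M|}$. These events are disjoint for distinct $M$. ∎

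**Proof of Theorem 4.** *Lower bound.* After renaming literals, $F$ is monotone. We claim that setting some variables to 1 turns $F$ into a nonconstant function $G$ with
$$\sum_{M\text{ minterm of }G}w^{-|M|}=a_w(F).$$
This is clear for a literal. For a disjunction, restrict both parts by induction. Their variables are disjoint, so the two sums add. For a conjunction, restricting both parts multiplies the sums. Alternatively, we may set all variables of one part to 1 and keep the sum for the other. The best of these three choices proves the claim.

A cover of $F$ by $w$-CNFs restricts to a cover of $G$. Every minterm satisfies some member of the cover, so Lemma 1 gives $\Sigma_w(F)\ge a_w(F)$. Also $\Sigma_w(F)\ge1$, since $F$ is satisfiable.

*Upper bound.* Call $F$ *light* if $a_w(F)\le1$, and *heavy* otherwise. We prove two statements by simultaneous induction.

- A light $F$ is equivalent to a CNF of width at most $w\,a_w(F)$.
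- A heavy $F$ is equivalent to a disjunction of $N\ge1$ CNFs of width at most $2w$, called pieces. One *open* piece has width at most $(1+\sigma)w$, where $0\le\sigma\le1$ and $N+\sigma\le a_w(F)$.

Literals satisfy the first statement. A conjunction of two CNFs has the larger of their widths. Their disjunction can be written as a CNF whose width is at most the sum. There are six cases.

1. *Light $\wedge$ light.* The load is the larger of the two loads. Conjoin the two CNFs.
2. *Light $\vee$ light.* The disjunction has width at most $w\,a_w(F)\le2w$. If $F$ is heavy, take $N=1$ and $\sigma=a_w(F)-1$.
3. *Heavy $\wedge$ light.* The load is that of the heavy part. Conjoin the light CNF to every piece. All width bounds are preserved.
4. *Heavy $\vee$ light.* Let $b$ be the load of the light part. If $\sigma+b\le1$, take its disjunction with the open piece and replace $\sigma$ by $\sigma+b$. Otherwise, make it a new open piece, with parameter $0$. The new count is then $N+1<N+\sigma+b\le a_w(F)$.
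5. *Heavy $\vee$ heavy.* Keep all the pieces and either open piece. Then $N_1+N_2+\sigma_1\le a_w(F)$.
6. *Heavy $\wedge$ heavy.* Take all pairwise conjunctions of pieces, and let the conjunction of the two open pieces be open. Then
$$N_1N_2+\max\{\sigma_1,\sigma_2\}\le(N_1+\sigma_1)(N_2+\sigma_2)\le a_w(F).$$

The two statements give the upper bound and the last assertion. ∎

**Proof of Theorem 2.** For a node $v$ that is not a leaf, "$v$ stands" is expressed by
$$F_v=\bigwedge_{c\text{ child of }v}\Big(\neg x_c\vee\bigvee_{d\text{ child of }c}(x_d\wedge F_d)\Big),$$
where $F_d$ is omitted when $d$ is a leaf, and empty disjunctions are omitted. This formula is read-once. Every formula has load at least $1/w$, and $1/w\le1$, so $a_w(x_d\wedge F_d)=a_w(F_d)$. Hence $a_w(F_v)$ obeys the recursion of Definition 6. Apply Theorems 1 and 4. ∎

**Proof of Corollary 1.** Let $\alpha_i$ be the load of a node at height $2i$, that is, at distance $2i$ from the leaves. Then $\alpha_0=1/w$ and $\alpha_{i+1}=\max\{\beta,\beta^j\}$, where $\beta=1/w+j\alpha_i$.

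Put $c_i=1+j+\dots+j^i$, and let $k$ be the largest index with $c_k\le w$. Then $\alpha_i=c_i/w\le1$ for $i\le k$, and $\alpha_i>1$ for $i>k$. With Theorem 2, this proves the last assertion.

For all $i$, we have $\alpha_{i+1}\le((j+1)\max\{1,\alpha_i\})^j$. For $i>k$, we have $\alpha_{i+1}\ge(j\alpha_i)^j$. If $w\le j^{h-2}$, then $k\le h-2$, and iteration gives
$$j^{h-k-1}\log_2j\le\log_2\alpha_h\le2j^{h-k}\log_2(j+1).$$
Since $j^k\le w<2j^{k+1}$, it follows that
$$\frac{\log_2j}{j}\cdot\frac{j^h}{w}\le\log_2a_w(D_{j,h})\le4j\log_2(j+1)\cdot\frac{j^h}{w}.$$
Apply Theorem 2 with $w$ for the lower bound, and with $\lfloor w/2\rfloor\ge w/3$ for the upper bound. ∎

### A.3 Random outlooks

We work in $D_{j,h}$. A node of even height is called *even*. Put $H=f\circ f$, and let $y_r=H^r(1)$ and $z_r=H^r(0)$, where the exponent denotes iteration. Since $H$ is continuous and increasing on $[0,1]$, we have $y_r\downarrow u_+$ and $z_r\uparrow u_-$. The decreasing map $f$ permutes the fixed points of $H$, so it exchanges $u_-$ and $u_+$.

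No node falls or stands *within $0$ rounds*. An even node *falls within $r+1$ rounds* if it has an accepted child all of whose accepted children fall within $r$ rounds. An even node of height at least $2r+2$ *stands within $r+1$ rounds* if each of its accepted children has an accepted child that stands within $r$ rounds.

Falling within $r$ rounds implies falling within $r+1$ rounds, and implies falling. Standing within $r$ rounds implies standing. Both properties depend only on the $2r$ levels below the node.

By independence of disjoint subtrees, a node of height at least $2r$ falls within $r$ rounds with probability $1-y_r$, and stands within $r$ rounds with probability $z_r$. A node of height $2i$ falls if and only if it falls within $i$ rounds. In particular, $\Pr[o\text{ stands}]=y_h$.

**Lemma 2 (Threshold and contraction).** *We have $\rho>0$ if and only if $p>p_c$. In that case,*
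$$\lambda:=f'(u_-)f'(u_+)\in(0,1).$$

*Proof.* Suppose that $\rho>0$. Put $A=1-pu_-$ and $B=1-pu_+$, so that $A>B>0$. Since $u_+=A^j$ and $u_-=B^j$,
$$1-A=pB^j,\qquad1-B=pA^j.\tag{1}$$
Subtract, divide by $A-B$, and apply the strict inequality of arithmetic and geometric means:
$$1=p\sum_{i=0}^{j-1}A^iB^{j-1-i}>pj(AB)^{(j-1)/2}=\sqrt\lambda>0.$$

For the threshold, write $B=\tau A$ with $0<\tau<1$, and let $[k]=1+\tau+\dots+\tau^{k-1}$. Then (1) is equivalent to
$$A=\frac{[j]}{[j+1]},\qquad p=\frac{[j+1]^{j-1}}{[j]^j}.$$
If $U$ is uniform on $[\tau,1]$, this reads $p/p_c=(\mathbb EU^j)^{j-1}/(\mathbb EU^{j-1})^j$, which exceeds 1 by strict convexity.

Conversely, the expression for $p$ is continuous in $\tau$, and tends to $1$ and $p_c$ at the two ends of $(0,1)$. So every $p\in(p_c,1)$ gives a solution of (1) with $0<B<A<1$. Then $A^j$ and $B^j$ are distinct fixed points of $H$. ∎

**Proof of Theorem 3(i).** Choose $r$ with $y_r-z_r\le\rho+\varepsilon$. If $h>r$, let $\Phi$ contain one $1$-CNF for each assignment to the top $2r$ levels under which $o$ stands within $r$ rounds. The probability that $o$ stands and no member of $\Phi$ holds is $y_h-z_r\le\rho+\varepsilon$. If $h\le r$, take one $1$-CNF for each outlook in which $o$ stands.

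In both cases $|\Phi|\le2^L$, where $L=2j^{2r}$. Apply Theorem 1(ii), and give the shortest strings to the resulting supporters. ∎

For part (ii), we show that a short decisive argument usually yields a small forcing set, and that small forcing sets are rare.

**Lemma 3 (Models of narrow CNFs are usually forced).** *Let $q=\min\{p,1-p\}$ and $\Delta>0$, and let $\phi$ be a $w$-CNF. With probability at least $1-e^{-\Delta}$, either $x$ violates $\phi$, or at most $w^2q^{-w}\Delta$ coordinates force $\phi$ at $x$.*

*Proof.* Delete tautological clauses. Reveal coordinates in stages, simplifying $\phi$ after each stage. Stop if a clause has been violated or no clause remains. Otherwise, choose a maximal family of remaining clauses on pairwise disjoint variables.

If the family has more than $q^{-w}\Delta$ members, stop. The conditional probability that $\phi$ holds is then at most $(1-q^w)^{q^{-w}\Delta}\le e^{-\Delta}$.

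Otherwise, reveal all variables of the family, at most $wq^{-w}\Delta$ in number. By maximality, every surviving clause becomes shorter. So at most $w$ stages reveal anything. If the process stops because no clause remains, the revealed coordinates force $\phi$. ∎

**Lemma 4 (Small forcing sets are rare).** *If $p>p_c$, there is $\kappa>0$ such that, as $h\to\infty$,*
$$\Pr[\text{at most }2^{\kappa h}\text{ coordinates force }o\text{ to stand}]\le u_-+o(1).$$

*Proof.* For even nodes, put $m(v)=1$ at the leaves, and otherwise
$$m(v)=\sum_{c\text{ accepted child of }v}\ \min_{d\text{ accepted child of }c}m(d),$$
with $\min\emptyset=\infty$. Then $m(v)$ is finite exactly when $v$ stands. At height $2i$, it is zero exactly when $v$ stands within $i$ rounds, which has probability $z_i$.

Suppose that $I$ forces $o$ to stand at $x$. Set to 0 all leaf coordinates outside $I$. This cannot decrease $m(o)$, and leaves it finite. By induction, a finite value of $m$ at an inner node is at most the number of accepted leaves below it. Hence the original value satisfies $m(o)\le|I|$. Since $\Pr[m(o)=0]=z_h\le u_-$, it suffices to show that $\Pr[1\le m(o)\le2^{\kappa h}]\to0$.

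On that event, construct a path $o=v_h,c_h,v_{h-1},\dots,c_1,v_0$ as follows. At $v_i$, choose an accepted child $c_i$ giving the smallest positive term of the sum. Let $v_{i-1}$ be an accepted child of $c_i$ attaining the minimum. Consider the events:

- $A_i$: both $c_i$ and $v_{i-1}$ are accepted, and no accepted sibling of $v_{i-1}$ has $m=0$;
- $B_i$: every accepted sibling of $c_i$ has an accepted child with $m=0$.

Every $A_i$ holds along our path, and $m(v_{i-1})\le m(v_i)$. If $B_i$ fails, the sum has another positive term, so $m(v_{i-1})\le m(v_i)/2$. As $m(v_0)=1$, at most $\kappa h$ of the $B_i$ fail.

For a fixed path, all these events depend on disjoint coordinates, and
$$\Pr A_i=p^2(1-pz_{i-1})^{j-1},\qquad\Pr B_i=(1-pf(z_{i-1}))^{j-1}.$$
Thus $j^2\Pr A_i\Pr B_i=H'(z_{i-1})$.

Fix $\xi\in(0,1)$. Give a path weight $\xi^k$ if all $A_i$ hold and exactly $k$ of the $B_i$ fail, and weight zero if some $A_i$ fails. There are $j^2$ choices at each step, so Markov's inequality for the total weight gives
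$$\Pr[1\le m(o)\le2^{\kappa h}]\le\xi^{-\kappa h}\prod_{i=1}^h\big(H'(z_{i-1})+\xi j^2\big).$$
By Lemma 2, $H'(z_i)\to\lambda<1$. Choose $\xi$ with $\lambda+\xi j^2<1$, and then $\kappa>0$ with $\xi^{-\kappa}(\lambda+\xi j^2)<1$. The bound tends to zero. ∎

**Proof of Theorem 3(ii).** Choose $\gamma>0$ with $(2/q)^\gamma<2^\kappa$. Put $L=2^{\gamma h}$ and $\Delta=L+1+h$. For large $h$ and all $w\le\gamma h$, we have $w^2q^{-w}\Delta\le2^{\kappa h}$.

There are fewer than $2^{L+1}$ supporters of length at most $L$. By Theorem 1(i), each corresponds to a $w$-CNF implying $F_D$. Apply Lemma 3 to all of them. Outside an event of probability at most $2^{L+1}e^{-\Delta}\le e^{-h}$, the inequality $\ell(x)\le L$ implies that at most $2^{\kappa h}$ coordinates force $o$ to stand.

Lemma 4 gives $\Pr[\ell(x)\le L]\le u_-+o(1)$, uniformly in the language. Since $\Pr[o\text{ stands}]=y_h\ge u_+$, the result follows. ∎

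For part (iii), we count refutations while discarding their shallow parts. Fix $R\ge1$, and call an even node *quick* if it falls within $R$ rounds. A *skeleton* at a non-quick even node $v$ consists of:

- an accepted child $c$ of $v$;
- a skeleton at each accepted child of $c$ that is not quick.

Its *size* is 1 plus the sizes of these sub-skeletons. Quick nodes carry no skeleton. By induction on height, an even node falls if and only if it is quick or carries a skeleton.

**Lemma 5 (Large skeletons are rare).** *If $p>p_c$, there are $R\ge1$ and $\theta>1$, independent of $h$, such that for every even node $v$ and every $W\ge1$,*
$$\Pr[v\text{ carries a skeleton of size at least }W]\le\theta^{-W}.$$

*Proof.* Let $Z(v)$ be the sum of $\theta^{\text{size}}$ over the skeletons at $v$, and let $Z_i$ be its expectation at height $2i$. For $i\le R$, every fallen node is quick, so $Z_i=0$. For $i>R$,
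$$Z(v)=\theta\,\mathbf 1[v\text{ is not quick}]\sum_{c\text{ child of }v}x_c\,\Pi_c,$$
where
$$\Pi_c=\prod_{d\text{ child of }c}\big(1-x_d+x_d\mathbf 1[d\text{ is quick}]+x_dZ(d)\big).$$
Regarding $f$ as a polynomial, independence gives $\mathbb E\,\Pi_c=f(y_R-Z_{i-1})$.

Let $E_c$ be the event that all accepted children of $c$ fall within $R-1$ rounds. It has probability $f(y_{R-1})$, and $\Pi_c=1$ on it. The node $v$ is not quick exactly when $E_c$ fails for each of its accepted children. Separating the chosen child from its $j-1$ siblings, we obtain $Z_i=g_R(Z_{i-1})$, where
$$g_R(z)=\theta jp\,\big(1-pf(y_{R-1})\big)^{j-1}\big(f(y_R-z)-f(y_{R-1})\big).$$
This function is increasing on $[0,\infty)$. As $R\to\infty$, it converges pointwise to
$$g(z)=\theta\,|f'(u_-)|\,\big(f(u_+-z)-f(u_+)\big),$$
which has $g(0)=0$ and $g'(0)=\theta\lambda$.

Choose $\theta\in(1,1/\lambda)$, then $\zeta\in(0,1]$ with $g(\zeta)<\zeta$, then $R$ with $g_R(\zeta)\le\zeta$. Induction gives $Z_i\le\zeta\le1$ for all $i$. A skeleton of size at least $W$ makes $Z(v)\ge\theta^W$, so Markov's inequality concludes. ∎

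**Proof of Theorem 3(iii).** Take $R$ and $\theta$ from Lemma 5. Choose an integer $C_0$ with $\theta^{C_0}\ge4j^2$, and put $W=C_0h$. Let $B$ be the set of outlooks in which at least one of the following holds.

1. The root is quick.
2. The root carries a skeleton of size less than $W$.
3. Some even node carries a skeleton of size between $W$ and $jW$.

Put $K=2j^{2R+2}$. Whether the root is quick depends on at most $K$ coordinates. A skeleton of size $k$ is forced to remain a skeleton by the coordinates at most $2R+2$ levels below one of its $k$ non-quick even nodes. There are at most $Kk$ of these. Thus membership in $B$ is always forced by at most $jKW$ coordinates. The complement of $B$ is therefore defined by a $Ch$-CNF $\phi$, with $C=jKC_0$.

Suppose that $o$ falls. If neither 1 nor 2 holds, then $o$ carries a skeleton of size at least $W$. Take a minimal sub-skeleton of size at least $W$, possibly the whole skeleton. Its size is at most $1+j(W-1)\le jW$, so 3 holds. Hence $\phi$ implies $F_D$.

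Suppose instead that $o$ stands. Then 1 and 2 are impossible. By Lemma 5 and a union bound over the nodes, 3 has probability at most
$$2j^{2h}\theta^{-W}\le2\cdot4^{-h}\le2^{-h}.$$
Theorem 1(ii), applied to $\Phi=\{\phi\}$, provides the required language and supporter. ∎
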